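# High-Order Linear Control of Networks with Unknown Nonlinearities

Claude

*Autonomous unpublished manuscript*

## Abstract

Data-driven formulas for point-to-point network control combine recorded experiments linearly, so they return an input that is linear in the target. On a nonlinear network, such an input normally misses the target by an error of the same order as the nonlinearity. In this paper we ask how much of this error is unavoidable. We consider discrete-time networks on strongly connected graphs with a self-loop at every node, generic weights, and an unknown smooth nonlinearity on each edge. If the nonlinearities are odd, we prove that for every $k$ a single linear open-loop law, computed from the linearization alone, steers all networks with that linearization with an error of order $k+1$ in the size of the endpoints. One control node suffices, and for fixed $k$ the horizon is polynomial in the network size. If some node is not actuated, the lowest even term can be cancelled if and only if the adjacency matrix has no positive eigenvalue. For one control node and at least four nodes, we determine the best order for every set of allowed Taylor degrees. We also obtain laws of any order for discretized power grids with underdamped modes and fully actuated generators. All results are local, and we do not bound the control energy.

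## I. Introduction

Much of what is known about controlling complex networks rests on linear models [1, 2], although power grids, neural circuits, and most other networks of interest are nonlinear. A control designed for the linearized dynamics leaves an error that grows with the excursion of the trajectory, and this excursion can be large even for nearby targets [3].

The issue is especially relevant when controls are learned from data. Baggio, Bassett, and Pasqualetti [4], building on [5], showed that the optimal point-to-point controls of a linear network are explicit linear combinations of recorded experiments. Related formulas cover heterogeneous and stochastic data [6, 7]. In [4] the formulas are also applied, with numerical success, to a nonlinear power grid. It is then natural to ask how accurately an input that is linear in the target can steer a nonlinear network, and whether one must know the nonlinearity to reach that accuracy.

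The usual treatment of a nonlinearity is to model it. One may optimize over a full or reduced nonlinear model [8, 9], or learn the nonlinear terms in a dictionary of functions [10, 11]. A different idea comes from quantum control, where composite pulses cancel unknown systematic errors to arbitrary order [12, 13] and refocusing sequences undo an unknown unitary evolution [14]. Ensemble control similarly uses Lie brackets to steer a family of systems with one input [15, 16]. These works concern unitary dynamics, finite ensembles, or driftless systems, and do not cover an underactuated network whose unknown nonlinear drift runs only forward in time. In discrete time, Lie brackets describe what can be reached by forward *and backward* steps [17], and passing to forward steps alone is a recognized difficulty [18].

In this paper, we show that on a generic network a linear law can cancel unknown odd edge nonlinearities to any order, and we identify the obstructions created by even terms. Our main tool is a lemma showing that, under a parity or a spectral condition, forward steps reproduce backward steps to any finite order, simultaneously for all nonlinearities. We then show that the laws tolerate errors in the data, and we apply the method to power grids and neural networks.

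Several ingredients are classical. Order-by-order correction by commutators follows [12], and our vector fields are those of [17]. The benefit of odd degrees for controllability goes back to [19, 20], and the role of positive eigenvalues under one-signed inputs to [21]; see also [22] for discrete-time polynomial systems. Sign-definite terms are a familiar obstruction to local controllability [23]. To our knowledge, the accuracy attainable by linear laws under unknown nonlinearities has not been characterized before.

## II. Results

### A. Network dynamics and linear point-to-point control

We study networks with dynamics

$$x(t+1)=Ax(t)+Bu(t)+g(x(t)),\qquad g(x)=\sum_{j=1}^n g_j(x_j),\tag{1}$$

where $x(t)\in\mathbb R^n$ and $B=[e_1\ \cdots\ e_m]$ selects $m\ge1$ control nodes. Each $g_j:\mathbb R\to\mathbb R^n$ is smooth, with $g_j(0)=g_j'(0)=0$. Its $i$-th entry is the nonlinear part of the influence of node $j$ on node $i$, and may be nonzero even if $a_{ij}=0$.

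For a nonempty set $\mathcal D\subseteq\{2,3,\dots\}$, let $\mathcal G_{\mathcal D}$ be the class of such $g$ whose Taylor series at the origin contains only degrees in $\mathcal D$. Let $d_0$ be the smallest even element of $\mathcal D$, with $d_0=\infty$ if there is none.

We collect the initial state and the target in $\xi=(x_0,x_{\rm f})$. A *linear law* with horizon $T$ is an open-loop input

$$u(t)=K_t\,\xi,\qquad t=0,\dots,T-1.\tag{2}$$

For fixed data, all the controls of [4] have this form, with $x_0=0$. We call the law *exact to order $k$* on a class if, for every nonlinearity in the class,

$$x(T)=x_{\rm f}+O(\|\xi\|^{k+1})\qquad\text{as }\xi\to0.\tag{3}$$

The constant in (3) may depend on the nonlinearity, but the gains $K=(K_t)$ may not. Every law that steers the linearized network correctly is exact to order $1$.

A small example shows why more is possible. Let $x_1(t+1)=u(t)$ and $x_2(t+1)=x_2(t)+\phi(x_1(t))$, where $\phi$ is odd and $\phi'(0)=1$. To move $x_2$ from rest to $y$ in five steps, the minimum-energy control applies four pulses $y/4$ and leaves a cubic error. The pulses $3y/6,\ 4y/6,\ 5y/6,\ -y$ also sum to $y$. Since $3^3+4^3+5^3=6^3$, they leave an error $O(y^5)$, whatever $\phi$ is. In a network with cycles the task is harder, because each correction passes through the other nonlinearities and creates new errors.

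### B. Cancelling nonlinearities without learning them

Throughout this subsection the graph is strongly connected, every node has a self-loop, and the weights in $A$ lie outside a set of measure zero (Methods).

#### 1. Odd nonlinearities

If $\mathcal D$ contains only odd degrees, then for every $k$ there is a linear law that is exact to order $k$ on $\mathcal G_{\mathcal D}$, with horizon

$$T\le(3n)^{3k^2}\tag{4}$$

(Supplement, Theorem 1). The law depends only on $A$, $B$, and $k$. Thus, each edge may saturate or stiffen in its own unknown way, and one input sequence applied at one node removes all these effects up to the chosen order.

#### 2. Even terms and the spectrum of the network

An even term keeps its sign when the input is reversed. It can be cancelled only if the linear dynamics supply the change of sign, which fails along an eigenvector with a positive eigenvalue. For $m<n$, the best attainable orders are as follows (Theorems 1 and 2).

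| Allowed degrees | $A$ has a positive eigenvalue | $A$ has no positive eigenvalue |
|---|---|---|
| all odd | every order | every order |
| $4\le d_0<\infty$ | exactly $d_0-1$ | every order |
| $d_0=2$ | exactly $1$ | at least $2$; exactly $2$ if $m=1$ and $n\ge4$ |

Both columns occur on open sets of weights. Positive weights give the first, by the Perron–Frobenius theorem, and weights close to those of $-I$ give the second.

The two obstructions have different origins. In the first column, a single nonlinearity defeats every linear law, even one designed for it. In the last entry, the conditions imposed by different quadratic nonlinearities become incompatible at third order.

#### 3. High-order controls from small-signal data

Condition (3) is a finite system of polynomial equations in $K$ whose coefficients depend only on $A$ and $B$ (Methods). Given an estimate $\hat A$ and a horizon $T$, we may therefore define

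$$\hat K\in\arg\min_K\ \|K\|_{\rm F}\quad\text{s.t. $K$ is exact to order $k$ on $\mathcal G_{\mathcal D}$ for }(\hat A,B).\tag{5}$$

For $k=1$ this is the minimum-energy control. For every order that the table guarantees, every sufficiently long horizon, and $\hat A$ close to $A$, problem (5) is feasible. On the true network its solution gives (Theorem 3)

$$x(T)-x_{\rm f}=O\big(\|\hat A-A\|\,\|\xi\|+\|\xi\|^{k+1}\big).\tag{6}$$

Noiseless full-state experiments of length $n+1$, with a full-row-rank input matrix scaled by $\varepsilon$, yield $\hat A=A+O(\varepsilon)$ through the subspace procedure described in [4]. The data can thus be taken at amplitudes where the nonlinearity is arbitrarily faint.

The result can also be read as an experiment design. Take a law that is exact to order $k$, and run it from rest for the $n$ targets $\varepsilon e_1,\dots,\varepsilon e_n$. Let the columns of $U$ and $Y$ be the inputs and the measured final states. By (3), $Y=\varepsilon(I+O(\varepsilon^k))$. The control $UY^\dagger x_{\rm f}$ of [4] is then our law evaluated at the target $(I+O(\varepsilon^k))x_{\rm f}$, and its error is $O(\varepsilon^k\|x_{\rm f}\|+\|x_{\rm f}\|^{k+1})$. On the span of these experiments, the final state obeys superposition to order $k$.

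### C. Applications

When the nonlinearity has more structure, quadratic terms need not limit the order, and explicit conditions replace genericity.

#### 1. Fault recovery in power-grid networks

In deviations from an operating point, and after rescaling the inputs, the Euler-discretized swing equations used in [4] take the form

$$\delta(t+1)=\delta(t)+T_s\,\omega(t),\qquad \omega(t+1)=\Lambda\omega(t)-J\delta(t)+\phi(\delta(t))+u(t).\tag{7}$$

Here $T_s>0$, every generator is actuated, and $\phi$ is the nonlinear part of the power flow. We allow any smooth $\phi$ with $\phi(0)=0$ and $D\phi(0)=0$.

If all modes of the linearized grid are underdamped, its matrix $A$ has no real eigenvalue. Then, for every $k$, an input that is linear in the post-fault state $x_0$ returns the grid to within $O(\|x_0\|^{k+1})$ of its operating point, for all $\phi$. A single positive eigenvalue, which an overdamped mode produces for small $T_s$, rules this out already for $k=2$ (Theorem 4).

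#### 2. Neural networks with an unknown activation function

Consider the rate model

$$x(t+1)=A\,\sigma(x(t))+Bu(t),\tag{8}$$

where one smooth function $\sigma$, with $\sigma(0)=0$ and $\sigma'(0)=1$, acts on every entry. Assume that $A$ is invertible, $(A,B)$ is controllable, and $(A^{-1})_{ii}\ne0$ at each control node. Then every order is attainable on the class of odd activations. If $A$ has no positive eigenvalue, every order is attainable on the class of all activations (Theorem 5).

## III. Discussion

We have shown that, near an equilibrium of a generic network, the linearization contains enough information to cancel odd edge nonlinearities to any order. The cancellation uses input sequences that take the linearized network from rest to rest. The optimal controls of [4] use this freedom to lower the cost, and it can be used to gain accuracy instead.

This study has several limitations. First, the results are asymptotic in $\xi$. We do not bound the gains, so the energy may grow, and the useful neighborhood may shrink, quickly with $k$ and $n$. Second, the bound (4) is crude, and we give neither an efficient algorithm for (5) nor a numerical evaluation. Third, the last entry of the table remains open when $m\ge2$ or $n\le3$. The trade-off between energy and accuracy in (5) is, in our view, the most relevant question for applications.

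## IV. Methods

### A. Dynamics of Taylor polynomials

Fix $k$. We treat the free Taylor coefficients of degrees $2,\dots,k$ of the nonlinearity as indeterminates, and assign weight $d-1$ to those of degree $d$. Let $\mathcal P$ be the real polynomial ring they generate, and $\mathcal P_e$ its part of weight $e$. In each of (1), (7), and (8), the truncated drift is

$$f(x)=Ax+f_2(x)+\dots+f_k(x),$$

where $f_d$ is homogeneous of degree $d$ with coefficients in $\mathcal P_{d-1}^n$.

Let $\mathcal Z_d$ be the finite-dimensional real space of homogeneous polynomials of degree $d$ in $\xi$ with coefficients in $\mathcal P_{d-1}^n$. A *jet* is a sum $X=X_1+\dots+X_k$ with $X_d\in\mathcal Z_d$. One step with gain $M$ maps $X$ to $\Phi_M(X)=f(X)+BM\xi$, truncated at degree $k$. This map is triangular:

$$\Phi_M(X)_d=AX_d+P_d(X_1,\dots,X_{d-1},M).\tag{9}$$

By Taylor's theorem, a law is exact to order $k$ if and only if

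$$\Phi_{K_{T-1}}\circ\dots\circ\Phi_{K_0}(x_0)=x_{\rm f},\tag{10}$$

where $x_0$ and $x_{\rm f}$ are viewed as linear jets. If $A$ is invertible, each $\Phi_M$ has a polynomial inverse. We let $\mathcal O$ be the orbit of the zero jet under the group generated by the maps $\Phi_M$.

### B. Vector fields and brackets

Let $A$ be invertible. For formal vector fields $F,G\in\mathcal P[[x]]^n$, set $[F,G]=DG\,F-DF\,G$ and $f^*F=(Df)^{-1}(F\circ f)$. Define

$$V_1=\operatorname{span}_{\mathbb R}\{(f^*)^t b:\ t\ge0,\ b\in\operatorname{Im}B\}.$$

Let $V_d$ be the real span of the brackets of $d$ elements of $V_1$, and $V_d(0)$ the space of their values at $x=0$. The map $f^*$ preserves brackets, and $(f^*F)(0)=A^{-1}F(0)$. Hence $V_d$ is invariant under $f^*$, and $V_d(0)$ is invariant under the matrix algebra $\mathbb R[A^{-1}]=\mathbb R[A]$. If $(A,B)$ is controllable, then $V_1(0)=\mathbb R^n$.

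### C. Generic weights

Let $\lambda_\alpha$ be the eigenvalues of $A$, with right and left eigenvectors normalized by $w_\alpha^{\mathsf T}v_\beta=\delta_{\alpha\beta}$. Write $v_{j\beta}$ for the $j$-th entry of $v_\beta$, and let $\nu(z)=\operatorname{adj}(zI-A)e_1$. We call $A$ *generic* if the following conditions hold.

- **(G1)** The eigenvalues are nonzero, and $\prod_\alpha\lambda_\alpha^{i_\alpha}\ne1$ for every nonzero $i\in\mathbb Z^n$. In particular, they are distinct.
- **(G2)** All the numbers $w_\alpha^{\mathsf T}e_1$ and $v_{j\beta}$ are nonzero. In particular, $(A,e_1)$ is controllable.
- **(G3)** For every integer $s\ge1$ and every $\theta$ of the form $\lambda_\alpha$ or $\lambda_\alpha/\lambda_\beta$, the matrix $\big[v_{j\gamma}^{\,s}\,\nu_j(\theta/\lambda_\gamma^{s})\big]_{j,\gamma}$ is invertible.

Lemma 4 shows that these conditions hold for almost all weights.

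# Supplement

## 1. Replacing backward steps by forward steps

We first show that forward steps connect any two jets of the orbit $\mathcal O$. We need the following algebraic fact.

**Lemma 1.** *Let $A$ be invertible. Assume that $k$ is odd or that $A$ has no positive eigenvalue. For every sufficiently large prime $\ell$ there is $s$ such that each element of $\mathbb R[A]$ equals $\sum_{i=0}^{s-1}c_i^kA^{i\ell}$ for some real $c_i$. If $k$ is odd and (G1) holds, one may take any $\ell\ge1$ and $s=n$.*

*Proof.* For large primes $\ell$, and for all $\ell$ under (G1), the map $z\mapsto z^\ell$ is injective on the spectrum of $A$ and has nonzero derivative there. The minimal polynomials of $A$ and $A^\ell$ then have equal degrees, so $I,A^\ell,\dots,A^{(n-1)\ell}$ span $\mathbb R[A]$. For odd $k$, take real $k$-th roots of the coefficients.

For even $k$ and large primes $\ell$, no number $\lambda_\alpha/|\lambda_\alpha|$ is an $\ell$-th root of unity. The characteristic polynomial $p$ of $A^\ell$ is therefore positive on $[0,\infty)$. Pólya's theorem [24] states that, for such $p$, all coefficients of $(1+z)^Np(z)$ are positive when $N$ is large. This gives a relation $\sum_{i<s}\pi_iA^{i\ell}=0$ with $s>n$ and all $\pi_i>0$. Adding a large multiple of it to any representation makes the coefficients nonnegative, and we take $k$-th roots. ∎

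**Lemma 2.** *Let $A$ be invertible. Assume that $\mathcal Z_d=0$ for all even $d\le k$, or that $A$ has no positive eigenvalue. Then there is $T_k$ such that, for every $T\ge T_k$, any jet of $\mathcal O$ can be steered to any other in exactly $T$ forward steps. Under the first assumption and (G1),*

$$T_k\le\prod_{d\le k,\ \mathcal Z_d\ne0}5n\dim\mathcal Z_d.$$

*Proof.* It suffices to find one horizon, because additional initial steps stay in $\mathcal O$. We use induction on $k$, starting from the one-point space with $T_0=1$. If $\mathcal Z_k=0$, take $T_k=T_{k-1}$.

Otherwise, write a jet as $(Z,r)$, where $r\in\mathcal Z_k$ and $Z$ is the part of lower degree. Let $\mathcal O'$ be the orbit of the system truncated at degree $k-1$, and set $L=T_{k-1}$. Choose $\ell\ge2L+1$ and $s$ as in Lemma 1.

Call a sequence of gains a *loop* with *residual* $r$ if it takes $(0,0)$ to $(0,r)$. By (9), a loop of length $t$ takes $(0,r_0)$ to $(0,A^tr_0+r)$. Multiplying its gains by $c$ amounts to replacing $\xi$ with $c\xi$, and gives a loop with residual $c^kr$.

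Choose $q\le\dim\mathcal Z_k$ loops of length $\ell$ whose residuals $r_1,\dots,r_q$ span the residuals of all loops of that length. Set

$$R=\mathbb R[A]r_1+\dots+\mathbb R[A]r_q.$$

Then $AR=R$. The space $R$ also contains the residuals of shorter loops, since these can be preceded by zero gains.

*Step 1: every element of $R$ is the residual of a loop of length $qs\ell$.* Apply $s$ scaled copies of the first loop, then $s$ scaled copies of the second, and so on. By Lemma 1, the residual is $\sum_iA^{(q-i)s\ell}p_i(A)r_i$, where the $p_i(A)\in\mathbb R[A]$ can be chosen freely. Since $A$ is invertible in $\mathbb R[A]$, these sums fill $R$.

*Step 2: over each $Z\in\mathcal O'$, the orbit lies in one coset of $R$.* For each $Z\in\mathcal O'$, fix sequences $\mathrm{in}_Z$ and $\mathrm{out}_Z$ of length $L$ that steer the truncated system from $0$ to $Z$ and from $Z$ to $0$. Let $(Z,\Psi(Z))$ be the jet reached from $(0,0)$ by $\mathrm{in}_Z$, and define

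$$\mathcal S=\{(Z,r):\ Z\in\mathcal O',\ r\in\Psi(Z)+R\}.$$

Suppose that $\Phi_M(Z,\Psi(Z))=(Z^+,r)$. The loops $(\mathrm{in}_Z,M,\mathrm{out}_{Z^+})$ and $(\mathrm{in}_{Z^+},\mathrm{out}_{Z^+})$ have length at most $\ell$, and their residuals differ by $A^L(r-\Psi(Z^+))$. Hence $r\in\Psi(Z^+)+R$.

It follows that $\Phi_M$ maps the coset over $Z$ onto the coset over $Z^+$. Since the truncated map permutes $\mathcal O'$, the map $\Phi_M$ permutes $\mathcal S$. Moreover, $\mathrm{in}_0$ is a loop, so $\Psi(0)\in R$ and $(0,0)\in\mathcal S$. Thus $\mathcal O\subseteq\mathcal S$.

*Step 3: forward steps connect any two jets of $\mathcal S$.* The sequence $\mathrm{out}_Z$ takes $(Z,r)\in\mathcal S$ to some $(0,\rho)$ with $\rho\in R$. Any $(Z',r')\in\mathcal S$ is the image under $\mathrm{in}_{Z'}$ of some $(0,\rho')$ with $\rho'\in R$. The loop of Step 1 with residual $\rho'-A^{qs\ell}\rho$ takes $(0,\rho)$ to $(0,\rho')$.

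We may therefore take $T_k=2L+qs\ell$. With $\ell=2L+1$ and $s=n$, this is at most $5nL\dim\mathcal Z_k$. ∎

## 2. Correcting the error degree by degree

By (10) and Lemma 2, it remains to show that $\mathcal O$ contains the linear jets. Let $\mathcal N$ be the smallest $A$-invariant $\mathcal P$-submodule of $\mathcal P^n$ that contains the coefficient vectors of $f_2,\dots,f_k$, and set $\mathcal N_e=\mathcal N\cap\mathcal P_e^n$. Let $\mathcal L$ be the vector space of jets whose coefficients of degree at least two lie in $\mathcal N$. It contains all linear jets.

**Lemma 3.** *Let $A$ be invertible. Then $V_d(0)\subseteq\mathcal N_{d-1}$ for $2\le d\le k$. If equality holds for all these $d$ and $(A,B)$ is controllable, then $\mathcal O=\mathcal L$.*

*Proof.* For $d\ge2$, the term $P_d$ in (9) has coefficients in $\mathcal N$. Hence $\Phi_M$ and its inverse preserve $\mathcal L$, and $\mathcal O\subseteq\mathcal L$.

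Call a *word* any finite composition of the formal maps $f$, $f^{-1}$, and $x\mapsto x+BM\xi$. Words act on jets and preserve $\mathcal O$. We claim that, for every $F\in V_d$ and every real form $q(\xi)$ of degree $d$, some word equals

$$x+q(\xi)F(x)+O(\xi^{d+1}).\tag{11}$$

Composing two such words adds their leading terms. It thus suffices to treat single brackets $F$ and products $q$ of linear forms. For $d=1$, use

$$f^{-t}\big(f^t(x)+q(\xi)b\big)=x+q(\xi)\,\big((f^*)^tb\big)(x)+O(\xi^2).$$

If $W$ and $W'$ have leading terms $qF$ and $q'F'$, of degrees $d$ and $d'$ in $\xi$, then

$$W'\circ W-W\circ W'=qq'[F,F']+O(\xi^{d+d'+1}).$$

So $(W\circ W')^{-1}\circ W'\circ W$ has leading term $qq'[F,F']$, and the claim follows by induction.

The word (11) adds $q(\xi)F(0)$ to the degree-$d$ part of a jet and leaves the lower degrees unchanged. Applying it to the zero jet proves the inclusion. In the case of equality, any jet of $\mathcal L$ is reached from zero by adjusting the degrees $1,2,\dots,k$ in turn. ∎

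## 3. Almost all weights are generic

**Lemma 4.** *On a strongly connected graph with a self-loop at every node, (G1)–(G3) hold for almost all real weights.*

*Proof.* There are countably many conditions, so we may treat them one at a time. The complex weights for which the eigenvalues are not distinct and nonzero, or for which a given condition fails for some ordering of the eigenvalues, form a constructible set by Chevalley's theorem. If one matrix lies outside this set, so does a Euclidean neighborhood of it, because simple eigenvalues and their eigenvectors vary continuously. The set is then contained in a proper algebraic subset, whose real points have measure zero. It thus suffices to find one witness for each condition.

Take a spanning tree directed away from node $1$. Give its edges weight one, give the self-loops distinct prime weights, and set all other weights to zero. After relabeling, $A$ is lower triangular with $\lambda_j=a_{jj}$, so (G1) holds. Moreover,

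$$\big[(zI-A)^{-1}e_1\big]_j=\prod_{l\text{ on the path from }1\text{ to }j}(z-\lambda_l)^{-1}.$$

Every eigenvalue is a pole of this vector, so all $w_\alpha^{\mathsf T}e_1\ne0$. The formula also shows that every root of $\nu_j$ is an eigenvalue.

The matrix in (G3) is lower triangular, with diagonal entries $v_{jj}^{\,s}\nu_j(\theta/\lambda_j^s)$. These are nonzero, since $v_{jj}\neq0$ and $\theta/\lambda_j^s$ is never a prime. Finally, the same construction for $A^{\mathsf T}$, on the reversed graph and with root $j$, is a witness for $v_{j\beta}\ne0$. ∎

## 4. Attainable orders for edge nonlinearities

We now consider (1), for which $f(x)=Ax+g(x)$ with $g(x)=\sum_{j}\sum_{d\in\mathcal D,\,d\le k}g_{jd}\,x_j^d$. The indeterminates are the entries of the vectors $g_{jd}$.

**Lemma 5.** *Let $A$ be generic. If $2\notin\mathcal D$ or $k\le2$, then $V_d(0)=\mathcal N_{d-1}$ for $2\le d\le k$.*

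*Proof.* Both spaces are real, so we may compare their complexifications. We use the indeterminates $g_{\alpha jd}=w_\alpha^{\mathsf T}g_{jd}$. The module $\mathcal N$ has as a basis the vectors

$$\mu\,v_\alpha,\qquad\mu\text{ a monomial containing some factor }g_{\alpha jd}.\tag{12}$$

Each $V_d(0)$ is invariant under the projections $v_\alpha w_\alpha^{\mathsf T}\in\mathbb C[A]$. Let $\mathfrak m$ be the ideal generated by the indeterminates, and write $\equiv$ for equality modulo $\mathfrak m^2$.

*Step 1: brackets to first order in $g$.* From $f^t(x)\equiv A^tx+\sum_{s<t}A^{t-1-s}g(A^sx)$ we obtain

$$(f^*)^te_1\equiv A^{-t}e_1-\sum_{s<t}A^{-1-s}Dg(A^sx)A^{s-t}e_1.$$

Write $\chi(z)=\det(zI-A)=\sum_{t=0}^n\chi_tz^{n-t}$, and set $F=\sum_t\chi_t(f^*)^te_1\in V_1$. By the Cayley–Hamilton theorem, $F(0)=0$ and

$$F\equiv\sum_{s=0}^{n-1}A^{-1-s}Dg(A^sx)\,\eta_s,\qquad\eta_s=\sum_{t\le s}\chi_tA^{s-t}e_1.$$

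The standard expansion of the adjugate gives $\sum_s\eta_sz^{n-1-s}=\nu(z)$.

By (G2), we can choose $C_\gamma\in V_1$ with $C_\gamma(0)=v_\gamma$. Both $C_\gamma-v_\gamma$ and $F$ have coefficients in $\mathfrak m$. Modulo $\mathfrak m^2$, bracketing $F$ repeatedly with $C_\gamma$ therefore amounts to differentiating it along $v_\gamma$.

For $d\in\mathcal D$ with $d\le k$, let $F_\gamma\in V_{d-1}$ be the result of applying $[C_\gamma,\cdot\,]$ to $F$ exactly $d-2$ times. Differentiating the expression for $F$ gives

$$w_\alpha^{\mathsf T}DF_\gamma(0)v_\beta\equiv\frac{d!\,z^{1-n}}{\lambda_\alpha}\sum_{j=1}^n g_{\alpha jd}\;v_{j\beta}\,v_{j\gamma}^{\,d-2}\,\nu_j(z),\qquad z=\frac{\lambda_\alpha}{\lambda_\beta\lambda_\gamma^{d-2}}.\tag{13}$$

*Step 2: the case $k=2\in\mathcal D$.* We have $DF(0)v_\beta=[C_\beta,F](0)\in V_2(0)$. For $d=2$, the congruence (13) is an equality, because both sides have weight one. Project onto $v_\alpha$ and let $\beta$ vary. By (G3) with $s=1$ and $\theta=\lambda_\alpha$, every $g_{\alpha j2}v_\alpha$ lies in $V_2(0)$, as required. From now on we assume $2\notin\mathcal D$.

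*Step 3: isolating one coefficient.* Fix $\alpha,\beta,j$, and $d\in\mathcal D$ with $d\le k$. We use (13), (G2), and (G3) with $s=d-2$ and $\theta=\lambda_\alpha/\lambda_\beta$. They show that some linear combination $G$ of the fields $F_\gamma$ satisfies $w_\alpha^{\mathsf T}DG(0)v_\beta\equiv g_{\alpha jd}$.

The field $\sum_t\chi_t(f^*)^tG\in V_{d-1}$ vanishes at the origin. Since $f$ has no quadratic term, $D(f^*G)(0)=A^{-1}DG(0)A$. Passing from $G$ to the new field thus multiplies $w_\alpha^{\mathsf T}DG(0)v_\beta$ by $\theta^{-n}\chi(\theta)$, which is nonzero by (G1). After rescaling, we obtain $H\in V_{d-1}$ with

$$H(0)=0,\qquad w_\alpha^{\mathsf T}DH(0)v_\beta\equiv g_{\alpha jd}.$$

*Step 4: products of coefficients.* Suppose that $E\in V_e$ has value $E(0)=\pi v_\beta$, with $\pi$ a polynomial. Then $[E,H](0)=\pi\,DH(0)v_\beta$. Projecting onto $v_\alpha$ gives

$$(g_{\alpha jd}+\rho)\,\pi\,v_\alpha\in V_{e+d-1}(0)\qquad\text{for some }\rho\in\mathfrak m^2.$$

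Now take a basis vector $\mu v_\alpha$ of $\mathcal N_{e-1}$, with $2\le e\le k$, where $\mu$ has $r$ factors. Start from any eigenvector in $V_1(0)$ and insert the factors of $\mu$ one at a time, ending with a factor whose first index is $\alpha$. The result is an element $(\mu+\rho')v_\alpha\in V_e(0)$ with $\rho'\in\mathfrak m^{r+1}$.

By Lemma 3, $\rho'v_\alpha\in\mathcal N_{e-1}$, so it is a combination of basis vectors (12) with more than $r$ factors. A monomial of weight $e-1$ has at most $e-1$ factors. Downward induction on $r$ therefore gives $\mu v_\alpha\in V_e(0)$. ∎

**Theorem 1.** *Consider (1) with $A$ generic and $m\ge1$. A linear law that is exact to order $k$ on $\mathcal G_{\mathcal D}$ exists in each of the following cases:*

1. *$k<d_0$, in which case one may take $T\le(3n)^{3k^2}$;*
2. *$A$ has no positive eigenvalue and $2\notin\mathcal D$;*
3. *$A$ has no positive eigenvalue and $k=2$.*

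*Proof.* In each case Lemma 5 applies, so Lemma 3 gives $\mathcal O=\mathcal L$. In the first case all indeterminates have even weight, and hence $\mathcal Z_d=0$ for even $d$. Lemma 2 therefore applies in all three cases and yields (10).

For the horizon, note that there are at most $n^2$ indeterminates of each weight. Counting ordered products gives $\dim\mathcal P_{d-1}\le(2n^2)^{d-1}$. Hence

$$5n\dim\mathcal Z_d\le5n^2(2n)^d(2n^2)^{d-1}\le(3n)^{3d}.$$

The product over $d\le k$ is at most $(3n)^{3k^2}$. ∎

## 5. Unattainable orders

**Theorem 2.** *Consider (1) with $m<n$. The following statements hold even if (3) is required only for $x_0=0$.*

1. *If $A$ has a positive eigenvalue and $d_0<\infty$, there is one $g\in\mathcal G_{\mathcal D}$ for which no linear law is exact to order $d_0$.*
2. *If $A$ is generic, $m=1$, $n\ge4$, and $2\in\mathcal D$, no linear law is exact to order $3$ on $\mathcal G_{\mathcal D}$.*

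*Proof.* Suppose that such a law exists. Let $\bar x(t)$ be the trajectory it produces on the linearized network, so that $\bar x(0)=0$ and $\bar x(T)=x_{\rm f}$.

*Part 1.* Let $w^{\mathsf T}A=\lambda w^{\mathsf T}$ with $\lambda>0$ and $w$ a real unit vector. Take $g(x)=w\sum_jx_j^{d_0}$. The part of degree $d_0$ of $w^{\mathsf T}x(T)$ is

$$\sum_{t<T}\lambda^{T-1-t}\sum_j\bar x_j(t)^{d_0}.$$

If $x_{\rm f}\notin\operatorname{Im}B$, then $\bar x(T-1)\ne0$ and this sum is positive, a contradiction.

*Part 2.* For a sequence $p(t)$, write $\langle p\rangle=\sum_{t<T}\lambda_1^{T-1-t}p(t)$. If $p(0)=0$, telescoping gives

$$\langle p(\cdot+1)-\lambda_1p\rangle=p(T).\tag{14}$$

The quadratic and cubic parts of $x(T)$ are polynomials in the coefficients of $g$. They vanish for all real coefficients, and hence for all complex ones. Take $g(x)=\epsilon_1v_1x_i^2+\epsilon_2v_2x_l^2$, and define $S_l$ by

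$$S_l(0)=0,\qquad S_l(t+1)=\lambda_2S_l(t)+\bar x_l(t)^2.$$

The coefficient of $\epsilon_2$ in the quadratic part of $x(T)$ is $v_2S_l(T)$. The coefficient of $\epsilon_1\epsilon_2$ in the cubic part of $w_1^{\mathsf T}x(T)$ is $2v_{i2}\langle\bar x_iS_l\rangle$. By (G2),

$$S_l(T)=0\quad\text{and}\quad\langle\bar x_iS_l\rangle=0\qquad\text{for all }i,l.\tag{15}$$

Let $c\in\mathbb C^n$ satisfy $c_1=0$, and set $p=(c^{\mathsf T}\bar x)S_l$. Then

$$p(\cdot+1)-\lambda_1p=\big(c^{\mathsf T}(\lambda_2A-\lambda_1I)\bar x\big)S_l+(c^{\mathsf T}A\bar x)\,\bar x_l^2.$$

By (14) and (15), $\langle Q(\bar x)\rangle=0$ for every $Q$ in the span $\mathcal Q$ of the cubic forms $(c^{\mathsf T}Ax)x_l^2$. The $n^2$ monomials $x_ix_l^2$ are distinct and $A$ is invertible, so $\dim\mathcal Q=n(n-1)$.

The cubic forms $\psi$ that do not depend on $x_1$ form a space of dimension $\binom{n+1}{3}$. For $n\ge4$, this exceeds the codimension $\binom{n+2}{3}-n(n-1)$ of $\mathcal Q$ among all cubic forms. Hence some nonzero such $\psi$ satisfies $\psi(Ax)-\lambda_1\psi(x)\in\mathcal Q$.

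Since $\psi(\bar x(t+1))=\psi(A\bar x(t))$, applying (14) to $p=\psi(\bar x)$ gives $\psi(x_{\rm f})=0$ for every real $x_{\rm f}$. This contradicts $\psi\ne0$. ∎

## 6. Laws computed from an estimated network

**Theorem 3.** *In each case of Theorem 1, let $T\ge2T_k$, with $T_k$ as in Lemma 2. For all $\hat A$ in a neighborhood of $A$ in $\mathbb R^{n\times n}$, problem (5) has a solution, and (6) holds for every $g\in\mathcal G_{\mathcal D}$.*

*Proof.* Starting from $x_0$, the jet after $T_k$ steps is a polynomial function of the gains, and this function maps onto $\mathcal L$. By Sard's theorem, its derivative is surjective at some point. Append $T-T_k$ further steps that lead to $x_{\rm f}$. These act on $\mathcal L$ as a diffeomorphism, so we obtain a solution of (10) at which the derivative with respect to the gains maps onto $\mathcal L$.

For $\hat A$ near $A$, the basis (12) shows that the corresponding space $\hat{\mathcal L}$ has constant dimension and varies continuously. The orthogonal projection onto $\mathcal L$ is therefore injective on $\hat{\mathcal L}$. Both sides of (10), written for $\hat A$, lie in $\hat{\mathcal L}$, so this equation is equivalent to its projection onto $\mathcal L$.

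The implicit function theorem now provides solutions that are uniformly bounded for $\hat A$ near $A$. The feasible set of (5) is closed, so $\hat K$ exists and is uniformly bounded too.

For bounded gains, the Taylor remainder of $x(T)$ is uniformly $O(\|\xi\|^{k+1})$. The Taylor coefficients are polynomials in the network matrix and the gains, so they change by $O(\|\hat A-A\|)$ when $\hat A$ is replaced by $A$. This proves (6). ∎

## 7. Power-grid and neural networks

**Theorem 4.** *Consider (7) on the class of all smooth $\phi$ with $\phi(0)=0$ and $D\phi(0)=0$, and assume that its linear part $A$ is invertible. If $A$ has no positive eigenvalue, every order is attainable. Otherwise, no linear law is exact to order $2$, even for $x_{\rm f}=0$.*

*Proof.* Here $B=[0\ \ I]^{\mathsf T}$ and $[B\ \ AB]$ is invertible. Since $\phi$ does not depend on $\omega$, we have $f(x+Bv)=f(x)+ABv$. Conjugating the translation by $BM\xi$ with $f$ thus gives the translation by $ABM\xi$. Hence $\mathcal O$ contains all linear jets, and Lemma 2 proves the first claim.

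For the second claim, let $w^{\mathsf T}A=\lambda w^{\mathsf T}$ with $\lambda>0$ and $w\neq0$ real. By controllability, $B^{\mathsf T}w\ne0$. For $\phi(\delta)=B^{\mathsf T}w\,\|\delta\|^2$, the quadratic part of $w^{\mathsf T}x(T)$ is

$$\|B^{\mathsf T}w\|^2\sum_{t<T}\lambda^{T-1-t}\|\bar\delta(t)\|^2,$$

where $\bar\delta$ is the linearized phase trajectory. This is positive whenever $\delta(0)\ne0$. ∎

**Theorem 5.** *Consider (8), with $\sigma$ smooth, $\sigma(0)=0$, and $\sigma'(0)=1$. Assume that $A$ is invertible, $(A,B)$ is controllable, and $(A^{-1})_{ii}\ne0$ for $i\le m$. Every order is attainable on the class of odd $\sigma$. If $A$ has no positive eigenvalue, every order is attainable on the class of all $\sigma$.*

*Proof.* The indeterminates are the Taylor coefficients $\sigma_d$, with only odd $d$ in the first case. Let $h=1/\sigma'$. Then $h(0)=1$, and $h^{(r)}(0)$ has weight $r$ and equals $-(r+1)!\,\sigma_{r+1}$ plus a polynomial in earlier coefficients. These derivatives therefore generate $\mathcal P$.

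Fix a control node $i$. Let $E_d$ be the space of scalar series $\varphi$ with $\varphi(x_i)e_i\in V_d$, so that $1\in E_1$. Bracketing with $e_i$ shows that $\varphi\in E_d$ implies $\varphi'\in E_{d+1}$. The field $f^*e_i$ has entries $(A^{-1})_{ji}h(x_j)$, and

$$[\varphi(x_i)e_i,\ f^*e_i]=(A^{-1})_{ii}\,(\varphi h'-\varphi'h)(x_i)\,e_i.$$

Taking $\varphi=1$ and differentiating gives $h^{(s)}\in E_{s+1}$ for $s\ge1$. Consequently,

$$\varphi\in E_d\ \Longrightarrow\ \varphi h^{(s+1)}-\varphi'h^{(s)}\in E_{d+s+1}\qquad\text{for all }s\ge0.$$

Apply this to $\varphi^{(l)}$ with $s=r-1-l$, and sum over $l=0,\dots,r-1$. The sum telescopes to $\varphi h^{(r)}-\varphi^{(r)}h\in E_{d+r}$. Adding $\varphi^{(r)}\in E_{d+r}$ gives an element whose value at zero is $\varphi(0)h^{(r)}(0)$.

By induction, $V_d(0)\supseteq\mathcal P_{d-1}e_i$ for every control node $i$. Invariance under $A$ and controllability give $V_d(0)=\mathcal P_{d-1}^n$. Lemmas 3 and 2 now yield (10). ∎
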